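# Doubly Robust Inference for Covariate-Specific Treatment Effects under Arbitrary Structural Models with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-specific treatment effects (CSTEs) are averages of a treatment effect given a few selected covariates. With high-dimensional confounders, confidence intervals that withstand misspecification of a nuisance model are known for linear and series models of the CSTE. We show that they exist for any structural model in which ordinary regression inference is possible. Suppose that either the propensity score or the outcome regression follows a generalized linear model with $s\log p=o(\sqrt n)$, where $s$ is the sparsity and $p$ the number of regressors. The other nuisance function is unrestricted, and it is not known which model holds. We prove that every test, and every estimator or interval with a convergence rate, in a benchmark regression on the CSTE has a doubly robust counterpart with the same limiting behavior. This covers additive, single-index and monotone models and data-chosen bases. The sparsity condition cannot be weakened, and no single set of pseudo-outcomes can serve all procedures. The counterparts are defined by linear programs, for which we do not give an efficient algorithm.

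## 1 Introduction

An average treatment effect can hide differences between subpopulations. Let $T\in\{0,1\}$ be a treatment, $(Y^0,Y^1)$ the potential outcomes, and $Z$ the covariates that define the subpopulations. The covariate-specific treatment effect (CSTE) is $\tau(z)=E(Y^1-Y^0\mid Z=z)$. In an observational study, identifying it usually requires adjustment for a much longer vector $X=(Z,V)$ through a propensity score (PS) model or an outcome regression (OR) model.

Wu, Tan, Hu and Zhou (2021), building on Tan (2020), studied marginal structural models in which $\tau$ is linear in a fixed basis. Their intervals are model-assisted, meaning valid whenever the PS model is correct. For discrete $Z$ and a linear OR model they are doubly robust, meaning valid whenever either model is correct. The authors left open double robustness for continuous $Z$, nonparametric models with data-chosen bases, and additive and single-index models. Baybutt and Navjeevan (2023) settled the first question for series estimators, under a sparsity condition that tightens as the basis grows.

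We treat these questions together by comparing the observational study with a regression experiment whose regression function is $\tau$. Our main theorem transfers procedures from the regression to the observational study. It yields the following improvements.

1. The structural model and the procedure are arbitrary. Neither has to be linear, and the parameter may be any functional of $\tau$ and the law of $Z$.
2. The condition $s\log p=o(\sqrt n)$ is needed only for the correct nuisance model. It involves neither the size of a basis nor the smoothness of $\tau$, and it is necessary.
3. Double robustness holds for continuous $Z$ and nonlinear outcome links. It can be combined with the interval length of Wu et al. when the PS model is correct.

These are existence results. Unlike the estimators just cited, our procedures are not presently practical to compute.

Section 2 gives the setup and reviews earlier results. Section 3 describes the procedures and their properties, and Section 4 states the assumptions and theorems. Section 5 is a discussion. All proofs are in the Appendix.

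## 2 Background

### 2.1 Setup

We observe $n$ independent copies of $O=(X,T,Y)$ with law $P$. Write $T_t=1\{T=t\}$, $\pi_t^*(X)=P(T=t\mid X)$ and $m_t^*(X)=E(Y\mid T=t,X)$. Under consistency, unconfoundedness and overlap,
$$\tau(z)=E\{m_1^*(X)-m_0^*(X)\mid Z=z\}.$$
For known regressor vectors $f,g$ and an inverse link $\psi$, the working models are
$$\pi_1^*(X)=[1+\exp\{-\gamma^Tf(X)\}]^{-1},\tag{1}$$
$$m_t^*(X)=\psi\{\alpha_t^Tg(X)\},\qquad t=0,1.\tag{2}$$
For functions $\pi_1=1-\pi_0$ and $m=(m_0,m_1)$, the augmented inverse probability weighted (AIPW) pseudo-outcome is
$$\varphi(O;\pi,m)=m_1(X)-m_0(X)+\frac{T_1\{Y-m_1(X)\}}{\pi_1(X)}-\frac{T_0\{Y-m_0(X)\}}{\pi_0(X)}.\tag{3}$$
We work with $\tau$. Dropping one arm from (3) gives the same results for $E(Y^t\mid Z=z)$.

### 2.2 Existing results

Kernel and series regressions of estimated pseudo-outcomes behave like their oracle versions when a product of the two nuisance errors is negligible (Fan et al., 2022; Semenova and Chernozhukov, 2021; Kennedy, 2023). This generally fails when one working model is wrong.

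Wu et al. allow a wrong model, but require the limits of both fitted models to have sparsity $o(\sqrt n/\log p)$. Baybutt and Navjeevan fit a logistic PS model and a linear OR model for each of $K$ basis functions. They require all the limits to be sparse. Their sufficient condition (4.2) is $s\xi^2\sqrt K\log p=o(\sqrt n)$, where $\xi$ bounds the basis functions.

For the average treatment effect, one nuisance function may be arbitrary (Athey, Imbens and Wager, 2018; Wang and Shah, 2020). Liu, Wang and Wang (2023) do not need to know which one. Van der Laan, Luedtke and Carone (2024) and Bonvini et al. (2024) obtain doubly robust inference for averages with general learners, under additional orthogonality or smoothness conditions. These results concern particular functionals and estimators. We know of no earlier result for arbitrary procedures when either sparse model may be wrong.

## 3 Methods

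### 3.1 A benchmark regression and preliminary estimation

Suppose that $\eta\le\pi_1^*\le1-\eta$ and $E(Y^4\mid X,T)\le M^4$. For a known function $\sigma$, let $Q_P$ be the law of $(Z,R)$, where $Z$ has its law under $P$ and
$$\Pr\{R=\pm\sigma(Z)\mid Z\}=\tfrac12\{1\pm\tau(Z)/\sigma(Z)\}.\tag{4}$$
We call independent draws from $Q_P$ *benchmark observations*. They form an ordinary regression sample with bounded noise, with $E(R\mid Z)=\tau(Z)$ and $E(R^2\mid Z)=\sigma^2(Z)$. Our default is the constant
$$\sigma_0^2=M^2/\{\eta(1-\eta)\}.$$
This is the efficiency bound for the average effect in a trial with $\pi_1^*\equiv\eta$ and $Y=\pm M$ equally likely in both arms.

Set aside two subsamples of size $n_1=o(n)$. On the first, compute lasso penalized (quasi-)likelihood estimates $\hat\gamma,\hat\alpha_0,\hat\alpha_1$. Let $\hat\pi_1$ and $\hat m_t$ be the fitted functions, truncated to $[\eta,1-\eta]$ and $[-M,M]$. On the second, compute a histogram regression $\hat\tau$ of $\varphi(O;\hat\pi,\hat m)$ on $Z$. Section A.2 gives the tuning. With probability tending to one, these estimates place $P$ in a neighborhood $\mathcal P$ defined in Section 4.2.

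A *rule* is a possibly randomized statistic with values in a countable set $\mathcal A$. Given a rule $A$ for $N$ benchmark observations, choose a rule $\hat A$ for the remaining actual observations to minimize
$$\sup_{P\in\mathcal P}\ \sup_{S\subset\mathcal A,\ |S|\le k}\ \{Q_P(A\in S)-P(\hat A\in S)\},\tag{5}$$
where $k$ grows slowly. This is a linear program in the output probabilities of $\hat A$. Intervals and estimators are first rounded so that they become rules.

### 3.2 Doubly robust confidence intervals

Let $\mathcal M_n$ be the model defined by Assumptions 1–3 in Section 4.2. Call a benchmark interval $\mathcal I$ *tight* along a sequence $P_n\in\mathcal M_n$ if, for some numbers $\theta_n$ and $a_n>0$,
$$\sup_{u\in\mathcal I}|u-\theta_n|=O_p(a_n),\qquad \log(|\mathcal I|/a_n)=O_p(1).$$
The target $\theta_n$ and the rate $a_n$ may be unknown. A coupling of two statistics is a joint law with the given marginals.

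**Proposition 1 (Doubly robust inference).** *Suppose that Assumptions 1–3 hold and $\sigma=\sigma_0$. There is $N=\{1-o(1)\}n$ such that the following hold for all procedures based on $N$ benchmark observations. The counterparts are based on the $n$ actual observations.*

*(i) For every interval $\mathcal I$ there is an interval $\hat{\mathcal I}$ with this property. Along every $P_n\in\mathcal M_n$ for which $\mathcal I$ is tight, the two can be coupled so that, with probability tending to one,*
$$\mathcal I\subset\hat{\mathcal I},\qquad|\hat{\mathcal I}|\le\{1+o(1)\}|\mathcal I|.\tag{6}$$
*Thus $\hat{\mathcal I}$ has at least the asymptotic coverage of $\mathcal I$, and the same asymptotic length.*

*(ii) For every estimator $\tilde\theta$ of fixed dimension and every known sequence $a_n>0$, there is an estimator $\hat\theta$ with this property. Whenever $\tilde\theta-\theta_n=O_p(a_n)$ along $P_n\in\mathcal M_n$, the two can be coupled so that $\hat\theta-\tilde\theta=o_p(a_n)$.*

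*(iii) For every test $A$ there is a test $\hat A$ with $\sup_{P\in\mathcal M_n}|P(\hat A=1)-Q_P(A=1)|\to0$.*

*Assumption 3 can be dropped if $\sigma_0$ is replaced by any $\sigma_n\to\infty$, however slowly. Then $\tau$ is unrestricted and $Z$ may be all of $X$.*

One cannot do better than regression over this model. A trial with $\pi_1^*=1/2$, $Y=\pm M$, $m_1^*=-m_0^*=\tau/2$ and uninformative $V$ is equivalent to (4) with $\sigma=2M$, because $(Z,2(2T-1)Y)$ is sufficient.

The next result gives simultaneous intervals, with constants that are not sharp.

**Proposition 2 (Simultaneous intervals).** *Suppose that Assumptions 1–3 hold and $\sigma=\sigma_0$. Let $\theta_1(P),\dots,\theta_K(P)$ be real functionals, $n_b=\lceil6\log(Kn)\rceil$ and $N=\lfloor n/(4n_b)\rfloor\ge1$. Suppose that, throughout a subclass of $\mathcal M_n$, each $\theta_j$ can be estimated from $N$ benchmark observations to within a known $w_j>0$ with probability at least $0.9$. Then there are estimators such that, uniformly over the subclass,*
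$$P(|\hat\theta_j-\theta_j|\le1.5\,w_j\text{ for all }j)\to1.$$

### 3.3 Intervals with the model-assisted length

The constant $\sigma_0$ guards against the worst propensity score. When the PS model is correct, the actual AIPW variance can be used instead. Let $\tilde m_t$ be any bounded outcome fits from the first subsample, and put $\tilde\varphi=\varphi(O;\hat\pi,\tilde m)$. Let $\hat\sigma^2$ be the histogram regression of $\tilde\varphi^2$ on $Z$. Under Assumption 4 and a correct PS model, the benchmark with $\sigma=\hat\sigma$ asymptotically has the first two conditional moments of $\tilde\varphi$.

**Proposition 3 (Model-assisted length with doubly robust coverage).** *Suppose that Assumptions 1–4 hold, $\sigma=\hat\sigma$, and $N$ is as in Proposition 1. Let $\mathcal I$ be a benchmark interval, and let $\mathcal I'$ be any interval computed from the actual data. There is an interval $\hat{\mathcal I}$ such that, along every $P_n\in\mathcal M_n$ for which $\mathcal I$ is tight:*

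*(i) if condition (PS) of Assumption 2 holds, then (6) holds under a coupling;*

*(ii) in every case, $|\hat{\mathcal I}|=O_p(a_n+|\mathcal I'|)$ and*
$$\Pr(\theta_n\notin\hat{\mathcal I})\le\Pr(\theta_n\notin\mathcal I)+\Pr(\theta_n\notin\mathcal I')+o(1).$$

One takes for $\mathcal I'$ an interval from Proposition 1 whose level tends slowly to one. The nominal coverage then holds under either model.

### 3.4 Marginal structural models

The propositions reduce each of the following cases to regression theory.

(a) *Linear models.* Let $\tau(z)=\beta^T\Phi(z)$, where $\Phi$ is a fixed bounded basis and $\Sigma=E(\Phi\Phi^T)$ has eigenvalues bounded away from zero. The least squares sandwich interval for $\tau(z_0)$ is valid in the benchmark by the Lindeberg central limit theorem. Proposition 3 gives a doubly robust interval. Under (PS), its length corresponds to the variance
$$\Phi(z_0)^T\Sigma^{-1}E\{\Phi\Phi^T(\varsigma^2-\tau^2)\}\Sigma^{-1}\Phi(z_0),$$
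with $\varsigma^2$ as in Assumption 4. When $\tilde m_t$ are the fits of Wu et al. and their conditions hold, this is the limit of their sandwich variance.

(b) *Nonparametric models.* Let $\tau$ lie in a Hölder ball of order $\beta$ on $[0,1]^d$, and let $Z$ have a density bounded above and below. Local polynomials have pointwise error of order $N^{-\beta/(2\beta+d)}$. Proposition 2, applied on a grid of polynomial size, gives a doubly robust band of width $O\{(\log n/n)^{\beta/(2\beta+d)}\}$. This is the optimal uniform rate (Stone, 1982), and it holds for every $\beta>0$ under the same sparsity condition. Proposition 1 also applies to any tight interval with data-chosen knots or bandwidth that is valid in the benchmark.

(c) *Additive and single-index models.* Suppose that (4) satisfies the regression conditions of Horowitz and Mammen (2004), or of Härdle, Hall and Ichimura (1993). Their limit laws then carry over by Proposition 1(ii). In particular, the index in $\tau(z)=h(\beta^Tz)$, with $h$ unknown, has a doubly robust estimator that is root-$n$ consistent and asymptotically normal.

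(d) *Monotone models.* Fix an increasing $\tau$ on $[0,1]$ and a density $p_Z$. Suppose that $\tau'$ and $p_Z$ are continuous and positive near an interior point $z_0$. The pairs $(Z,1\{R>0\})$ are current status data. By the cube-root limit theorem for such data (Groeneboom and Wellner, 1992) and Proposition 1(ii), there is a doubly robust estimator $\hat\theta$ with
$$n^{1/3}\{\hat\theta-\tau(z_0)\}\xrightarrow{D}\left[\frac{4\{\sigma_0^2-\tau^2(z_0)\}\tau'(z_0)}{p_Z(z_0)}\right]^{1/3}\arg\max_u\{\mathbb W(u)-u^2\},$$
where $\mathbb W$ is two-sided Brownian motion.

## 4 Asymptotic properties

### 4.1 Heuristic discussion

This subsection only explains the idea of the proof. By minimax duality, it suffices to compare Bayes procedures under every prior. We replace benchmark observations by actual ones, one at a time. At each step we evaluate (3) at the predictive PS and OR given all the other data. The main bias that remains is the posterior covariance of $\pi_t^*(X)$ and $m_t^*(X)$.

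If the correct coefficient vector is known to within $\epsilon$ in $\ell_1$ norm, the corresponding nuisance function is an average, over a random index $J$, of known functions that differ from the fit by $O(\epsilon)$. This index has entropy $O(\log p)$. The squared covariance is therefore at most $\epsilon^2$ times the information about $J$ in one observation, and these amounts of information sum to $O(\log p)$. The total is $\epsilon^2\log p$. At the lasso rate this equals $(s\log p)^2/n$, whatever procedure is being transferred.

Several devices are borrowed. Comparison through Bayes risks is due to Blackwell and Le Cam; see Torgersen (1991). The random index is Maurey's sampling argument (Pisier, 1981). The replacement scheme is Lindeberg's, and the reduction of a noisy channel to its second-order behavior is known as channel universality (Krzakala, Xu and Zdeborová, 2016). Averaging over the number of conditioning observations follows Montanari (2008) and Raghavendra and Tan (2012). The new ingredient is the bound on the doubly robust bias in Lemma 2 and its use in this comparison.

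### 4.2 Theoretical analysis

The constants below are fixed and known, as are the sparsity bound $s\ge1$ and the modulus of continuity. The dimension $p$ and the bound $s$ may grow with $n$.

**Assumption 1.**

- (i) $\eta\le\pi_1^*(X)\le1-\eta$ with $0<\eta<1/2$, and $E(Y^4\mid X,T)\le M^4$.
- (ii) Each of $f$ and $g$ has at most $p\ge3$ entries, all bounded by one in absolute value.
- (iii) $|\psi^{(l)}|\le C_0^l\,l!$ on $[-B_0-1,B_0+1]$ for all $l\ge1$. Model (2) is understood to include $|\alpha_t^Tg(X)|\le B_0$.
- (iv) For each $n$, the laws considered are dominated by one $\sigma$-finite measure on a Euclidean space.

The identity, logistic, probit and exponential links satisfy (iii). Say that $\Sigma$ is *compatible* with a support $S$ if $\|b_S\|_1^2\le C_0s\,b^T\Sigma b$ whenever $\|b_{S^c}\|_1\le3\|b_S\|_1$.

**Assumption 2.** We have $s\log p=o(\sqrt n)$, and $P$ satisfies at least one of the following.

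- (PS) Model (1) holds, $\gamma$ has at most $s$ nonzero entries, and $E(ff^T)$ is compatible with its support.
- (OR) Model (2) holds, each $\alpha_t$ has at most $s$ nonzero entries, and $E(gg^T)$ is compatible with each support. Also, $\psi$ is nondecreasing and $\psi'\ge1/C_0$ on $[-B_0-1,B_0+1]$.

**Assumption 3.** $Z$ has density at least $1/C_0$ on the product of $[0,1]^d$ and a fixed finite set, with $d\ge0$ fixed. The function $\tau$ has a fixed modulus of continuity in the continuous coordinates.

**Assumption 4.** We have $|\tilde m_t|\le C_0$. Uniformly over laws satisfying (PS) and over $z$,
$$E(\tilde\varphi^2\mid Z=z)=\varsigma^2(z)+o_p(1),$$
where the expectation is over a new observation. The function $\varsigma^2$ may depend on $P$, has a fixed modulus of continuity, and satisfies $\varsigma^2-\tau^2\ge1/C_0$.

The main theorem is a finite-sample statement conditional on the preliminary estimates. Fix their values, a function $\sigma$, a number $\rho>0$ and a large constant $C_1$. Let $\mathcal P$ consist of the laws that satisfy Assumption 1, the almost sure bounds
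$$|\tau(Z)-\hat\tau(Z)|\le\rho,\qquad\sigma(Z)\le C_1,\qquad\sigma^2(Z)-\tau^2(Z)\ge1/C_1,\tag{7}$$
and at least one of the following.

- (L1) Model (1) holds and $\|\gamma-\hat\gamma\|_1\le\rho/\sqrt{\log p}$. For part (b) below, also $E(\tilde\varphi^2\mid Z)\le\sigma^2(Z)+\rho$, with $|\tilde m_t|\le C_0$.
- (L2) Model (2) holds and $\max_t\|\alpha_t-\hat\alpha_t\|_1\le\rho/\sqrt{\log p}$.

Let $\mathcal P_1\subset\mathcal P$ be the laws satisfying (L1).

**Theorem 1 (Transfer of rules).** *Let $1\le n_0\le N$, $k\ge1$ and $0<\kappa<1$. Put*
$$\delta=6\kappa+C_{k,\kappa}\,\rho^{1/3}N/n_0,$$
*where $C_{k,\kappa}$ depends only on $k,\kappa,\eta,M,B_0,C_0,C_1$. Let $A$ be any rule based on $N$ benchmark observations.*

*(a) If $\sigma=\sigma_0$, there is a rule $\hat A$ based on $N+n_0$ actual observations such that, for all $P\in\mathcal P$ and all $S\subset\mathcal A$ with $|S|\le k$,*
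$$P(\hat A\in S)\ge Q_P(A\in S)-\delta.$$

*(b) For general $\sigma$, there is a rule $\hat A$ based on $N+n_0$ actual observations, with values in $\mathcal A\cup\{*\}$, such that for the same $P$ and $S$,*
$$P(\hat A\in S)+1\{P\notin\mathcal P_1\}\,P(\hat A=*)\ge Q_P(A\in S)-\delta.$$

The symbol $*$ means that the rule abstains, and it earns credit only outside $\mathcal P_1$. The bound does not depend on $A$, on the size of $\mathcal A$, or on the dimension of $Z$.

The next two theorems show that the hypotheses are needed. In both, $\psi$ is the identity, $M=B_0=1$, $C_0\ge1$, $\eta\le1/4$, $g(X)=(1,V^T)^T$, $\sigma=\sigma_0$ and $N/n\to1$.

**Theorem 2 (The sparsity condition is necessary).** *Let $n^{1+c}\le p\le e^{\sqrt n}$ for some $c>0$, and let $s\ge2$. Replace the rate condition in Assumption 2 by $\liminf s\log p/\sqrt n>0$. Then there is a benchmark test $A$ such that every sequence of tests $\hat A$ satisfies*
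$$\liminf_n\sup_{P\in\mathcal M_n}|P(\hat A=1)-Q_P(A=1)|>0.$$

The construction is of the kind used by Cai and Guo (2017) and Bradic et al. (2019). The threshold itself is familiar from scalar problems. What Theorem 1 adds is that the same threshold suffices for every procedure.

**Theorem 3 (No universal pseudo-outcomes).** *There are neighborhoods $\mathcal P$ with $p=n^5+1$ and $\rho=O(\log n/\sqrt n)$ having the following property. For any randomized maps from $n$ actual observations to $N$ pairs $(Z_i,R_i)$, the supremum over $\mathcal P$ of the total variation distance between the law of the output and $Q_P^N$ tends to one.*

Thus the restriction $|S|\le k$ cannot be removed from Theorem 1. One cannot first manufacture a benchmark sample and then apply arbitrary procedures to it.

## 5 Discussion

Under the sparsity needed for a single average effect, and with only one correct nuisance model, inference on a CSTE is no harder than inference in a bounded regression. This gives existence answers to the questions of Wu et al. on continuous covariates, data-chosen bases, and additive and single-index models.

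Three limitations remain. First, program (5) is generally infinite-dimensional, and finding efficient algorithms for broad classes of procedures is open. Second, the sharp constants use continuity of $\tau$ and, in Proposition 3, of the conditional second moment. Third, when only the OR model holds, our guarantees involve the worst-case constant $\sigma_0$. For discrete $Z$, the interval of Wu et al. may then be shorter by a constant factor at laws where their additional assumptions hold.

## Appendix

### A.1 Proof of Theorem 1

Throughout, $C$ depends only on the quantities listed in the theorem, and $\|\cdot\|$ is the Euclidean norm. Put $\epsilon=\rho/\sqrt{\log p}$. We may assume that $\rho$ is below a small constant, since otherwise $\delta\ge1$ for a large enough $C_{k,\kappa}$.

**Step 1: Reduction to finite priors.** Identify a rule with its output probabilities $(b_a)$, and temporarily allow $\sum_ab_a\le1$. By Assumption 1(iv), these form a convex set that is compact in the product of the weak-star topologies of $L_\infty$. For each $(P,S)$, the left side of the required inequality is linear and continuous on this set.

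By compactness, it suffices to satisfy finitely many of the inequalities at once. By the separating hyperplane theorem, it then suffices to satisfy their average under each finitely supported prior on $\Theta=(P,S)$. Unassigned probability can afterwards be given to any action. Compactness also shows that the minimum in (5) is attained.

Fix such a prior, and write $\mathbb P,\mathbb E$ for the joint law of $\Theta$ and the data. Only the finitely many actions that belong to some $S$ matter. Set $\Lambda=1$ if $P\in\mathcal P_1$ and $\Lambda=2$ otherwise. Let $U$ have entries $U_a=1\{a\in S\}$ and $U_*=1\{\Lambda=2\}$. Given data with posterior mean $v$ of $U$, the best attainable gain is $\max_av_a$ in part (a), and $\max(v_*,\max_av_a)$ in part (b).

**Step 2: Smoothing the gain.** For an even integer $q\ge4$, define
$$G_0(v)=\Big(\kappa^q+\sum_av_a^q\Big)^{1/q}.$$
Posterior means satisfy $0\le v_a\le1$ and $\sum_av_a\le k$. Hence, for $q=q(k,\kappa)$ large enough,
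$$\max_av_a\le G_0(v)\le\kappa+k^{1/q}(\max_av_a)^{1-1/q}\le\max_av_a+2\kappa.$$
The function $G_0$ is convex. By Hölder's inequality and the chain rule, its $l$th derivative in a direction $h$ is at most $C_q\|h\|^l/\kappa^{l-1}$ in absolute value, for $l\le3$ and all $v$. These bounds do not depend on the dimension.

In part (a), take $G=G_0$. In part (b), take
$$G(v)=v_*+\chi\{G_0(v)-v_*\},$$
where $\chi$ is the convolution of $(u-3.5\kappa)_+$ with a smooth symmetric density on $[-\kappa/2,\kappa/2]$. Then $G$ is convex and its first three derivatives are bounded by $C$. At posterior means, $G$ lies between the best gain minus $4\kappa$ and the best gain plus $2\kappa$. In part (b), its Hessian vanishes at posterior means with $v_*>1-\kappa$.

Let $W_{i,j}$ consist of $i$ actual and $j$ benchmark observations, independent given $\Theta$. Put $F(i,j)=\mathbb E\,G\{\mathbb E(U\mid W_{i,j})\}$. It remains to prove
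$$F(N+n_0,0)\ge F(0,N)-C\rho^{1/3}N/n_0.\tag{A1}$$

**Step 3: A random index.**

**Lemma 1.** *There is a discrete variable $J$, independent of the data given $\Theta$, whose entropy conditional on any event determined by $\Theta$ is at most $C\log p$. There are known functions $d_{J,t}$ bounded by $C\epsilon$ such that, almost surely, $\mathbb E\{d_{J,t}(X)\mid\Theta,X\}$ equals*

- *$1/\pi_t^*(X)$ minus a known function of $X$, when $\Lambda=1$;*
- *$m_t^*(X)$ minus a known function of $X$, when $\Lambda=2$.*

*Proof.* Consider $\Lambda=2$ and fix $t$. Put $\hat u=\hat\alpha_t^Tg$. The function $(\alpha_t-\hat\alpha_t)^Tg/\epsilon$ is a convex combination of the functions $\pm g_j$. Draw $L\ge1$ with $\Pr(L=l)=2^{-l}$. Then draw $g_{(1)},\dots,g_{(L)}$ independently according to the weights of that combination. Set
$$d_{J,t}=\frac{(2\epsilon)^L\psi^{(L)}(\hat u)}{L!}\prod_{r=1}^Lg_{(r)},$$
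or zero where $|\hat u|>B_0+1$, an event of $P$-probability zero. Then $|d_{J,t}|\le(2C_0\epsilon)^L\le C\epsilon$. By Taylor's theorem, its mean is $\psi(\alpha_t^Tg)-\psi(\hat u)$.

The law of $L$ does not depend on $\Theta$, so the draws have entropy at most $\log4+2\log(2p)$ conditional on any event determined by $\Theta$. For $\Lambda=1$, use $f$, $\gamma$ and the functions $u\mapsto1+e^{\mp u}$, noting that $|\gamma^Tf|\le\log(1/\eta)$. Let $J$ record $\Lambda$ and the draws for both arms. ∎

**Step 4: Two measures of information.** Fix $(i,j)$ and write $W=W_{i,j}$. Let $O$ be the next actual observation. The subscripts $z,x,o$ denote conditioning on $(W,Z)$, $(W,X)$ and $(W,O)$, respectively.

Let $E$ range over the events $\{\Lambda=l\}$ and $\{\Lambda=l,\ a\in S\}$, for $l=1,2$ and all actions $a$. At most $k+1$ of them occur at once. Put $u_E=\mathbb P_x(E)$, and omit terms with $u_E=0$. Define:

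- $h_E^2=\int(\sqrt{p_E}-\sqrt{p_0})^2$, where $p_E$ and $p_0$ are the densities of $(T,Y)$ given $(W,X,E)$ and given $(W,X)$;
- $I_E$, the mutual information between $J$ and $(T,Y)$ under $\mathbb P_x(\cdot\mid E)$.

Set
$$\Gamma=\sum_E\{\mathbb E_z\mathbb P_o(E)^{3/2}-\mathbb P_z(E)^{3/2}\},\qquad \Gamma'=\frac1{\log p}\,\mathbb E_z\sum_Eu_EI_E.$$
Then $0\le\Gamma\le k+1$. For every fixed $j$,
$$\sum_{i\ge0}\mathbb E(\Gamma+\Gamma')\le C.\tag{A2}$$
Indeed, by Jensen's inequality, $\mathbb E\Gamma$ is at most the increase of $\mathbb E\sum_E\mathbb P(E\mid W_{i,j})^{3/2}$ from $i$ to $i+1$. That quantity lies in $[0,k+1]$. Also, $\mathbb E(u_EI_E)$ is at most $\mathbb P(E)$ times the conditional mutual information of $J$ and $O$ given $W$, under $\mathbb P(\cdot\mid E)$. By the chain rule and Lemma 1, the sum over $i$ is at most $C\,\mathbb P(E)\log p$. Summing over $E$ proves (A2).

We also have
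$$\sum_E\mathbb E_z\{\mathbb P_o(E)-\mathbb P_z(E)\}^2\le\tfrac83\Gamma,\qquad\mathbb E_z\sum_Eu_E^{3/2}h_E^2\le2\Gamma.\tag{A3}$$
The first bound holds because $u^{3/2}$ has second derivative at least $3/4$ on $(0,1]$. For the second, Bayes' rule gives $\mathbb P_o(E)=u_Ey^2$ with $y=\sqrt{p_E/p_0}$. Since $\mathbb E_xy^2=1$ and
$$y^3-1-\tfrac32(y^2-1)=(y-1)^2(y+\tfrac12),$$
we get $\mathbb E_x\mathbb P_o(E)^{3/2}-u_E^{3/2}\ge u_E^{3/2}h_E^2/2$. Finally, $\mathbb E_zu_E^{3/2}\ge\mathbb P_z(E)^{3/2}$.

**Step 5: The predictive pseudo-outcome.** Define
$$\bar\pi_t=\mathbb P_x(T=t),\qquad\bar m_t=\mathbb E_x(Y\mid T=t),\qquad\bar\varphi=\varphi(O;\bar\pi,\bar m).$$
Then $\eta\le\bar\pi_t\le1-\eta$, $|\bar m_t|\le M$ and $\mathbb E_x\bar\varphi^4\le C$. Write $\tau=\tau_P(Z)$, which is random through $P$, and put $\beta=\Gamma^{2/3}+\rho\sqrt{\Gamma'}$.

**Lemma 2.** *We have $\sum_E\big[\mathbb E_z\{1_E(\bar\varphi-\tau)\}\big]^2\le C\beta^2$.*

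*Proof.* We use a standard consequence of the Cauchy–Schwarz inequality. For two laws with squared Hellinger distance $h^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$,
$$(E_1\zeta-E_2\zeta)^2\le2(E_1\zeta^2+E_2\zeta^2)h^2,\tag{A4}$$
and $h^2$ is at most their Kullback–Leibler divergence.

Let $\pi_t^E$ and $m_t^E$ be defined as $\bar\pi_t$ and $\bar m_t$, conditioning also on $E$. For $\bar\varphi_t=\bar m_t+T_t(Y-\bar m_t)/\bar\pi_t$, direct calculation gives
$$\mathbb E_x(\bar\varphi_t-m_t^*\mid E)=\Big(\frac{\pi_t^E}{\bar\pi_t}-1\Big)(m_t^E-\bar m_t)+\{m_t^E-\mathbb E_x(m_t^*\mid E)\}.\tag{A5}$$
Apply (A4) to $T_t$ and to $T_t(Y-\bar m_t)$. This gives $|\pi_t^E-\bar\pi_t|+|m_t^E-\bar m_t|\le Ch_E$. Hence the first term of (A5) is at most $Ch_E^2$ in absolute value.

For the second term, suppose first that $E\subset\{\Lambda=2\}$. By Lemma 1,
$$\pi_t^E\{m_t^E-\mathbb E_x(m_t^*\mid E)\}=\operatorname{Cov}_x(m_t^*,T_t\mid E)=\operatorname{Cov}_x(d_{J,t},T_t\mid E).$$
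If $E\subset\{\Lambda=1\}$, then $T_t(Y-m_t^E)$ has mean zero given $(W,X,E)$. Therefore
$$\mathbb E_x(m_t^*\mid E)-m_t^E=\mathbb E_x\Big\{\frac{T_t(Y-m_t^E)}{\pi_t^*}\,\Big|\,E\Big\}=\operatorname{Cov}_x\{d_{J,t},T_t(Y-m_t^E)\mid E\}.$$
Apply (A4) to the joint law of $J$ and $(T,Y)$ and to the product of their marginals. Both covariances are at most $C\epsilon\sqrt{I_E}$ in absolute value.

Since $\mathbb E_z(1_E\tau)=\mathbb E_z\{1_E(m_1^*-m_0^*)\}$, we conclude that
$$|\mathbb E_z\{1_E(\bar\varphi-\tau)\}|\le C\,\mathbb E_z(u_Eh_E^2+\epsilon u_E\sqrt{I_E}).$$
The $\ell_2$ norm is at most the $\ell_{3/2}$ norm, and $h_E^2\le2$. Hence
$$\|(u_Eh_E^2)_E\|\le C\Big(\sum_Eu_E^{3/2}h_E^2\Big)^{2/3},\qquad\|(u_E\sqrt{I_E})_E\|\le\Big(\sum_Eu_EI_E\Big)^{1/2}.$$
The triangle inequality, Jensen's inequality and (A3) complete the proof. ∎

Now put
$$v=\mathbb E_zU,\quad\Delta=\mathbb E_oU-v,\quad H=\nabla^2G(v),\quad\bar\tau=\mathbb E_z\tau,\quad w=\sigma^2(Z)-\bar\tau^2,$$
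$$b=\operatorname{Cov}_z(U,\tau),\qquad b'=\operatorname{Cov}_z(U,\bar\varphi)=\mathbb E_z(\Delta\bar\varphi).$$
By (7), $w\ge1/C_1$ and $\|b\|\le C\rho$. The constant one, and each entry of $U$, is a sum of at most two of the indicators $1_E$. Thus (A3) and Lemma 2 give
$$\mathbb E_z\|\Delta\|^2\le C\Gamma,\qquad\|b'\|\le C\sqrt\Gamma,\qquad\|b'-b\|+|\mathbb E_z\bar\varphi-\bar\tau|\le C\beta.\tag{A6}$$

**Lemma 3.** *On $\{H\ne0\}$, we have $\operatorname{Var}_z\bar\varphi\le w+C(\rho+\sqrt\Gamma+\beta)$.*

*Proof.* For any bounded functions $m_t$ of $X$, the difference $\varphi(O;\bar\pi,m)-\bar\varphi$ is a function of $(W,X,T)$ with mean zero given $(W,X)$. Also, $\mathbb E(\bar\varphi\mid W,X,T)=\bar m_1-\bar m_0$. The difference is therefore orthogonal to $\bar\varphi$, and
$$\mathbb E_x\bar\varphi^2\le\mathbb E_x\varphi(O;\bar\pi,m)^2.$$
In part (a), take $m=0$. This gives $\mathbb E_x\bar\varphi^2\le M^2(1/\bar\pi_0+1/\bar\pi_1)\le\sigma_0^2$.

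In part (b), put $\varphi'=\varphi(O;\bar\pi,\tilde m)$ and $E=\{\Lambda=1\}$. On $\{H\ne0\}$ we have $\omega=\mathbb P_z(E)\ge\kappa$. By (A3) and the fourth moment bound,
$$\omega\,\mathbb E_z\varphi'^2\le\mathbb E_z(1_E\varphi'^2)+C\sqrt\Gamma.$$
Next, $|\varphi'^2-\tilde\varphi^2|\le C(1+Y^2)|\bar\pi_1-\hat\pi_1|$. Condition (L1) gives $|\pi_1^E-\hat\pi_1|\le\rho$. Hence
$$\mathbb E_z(1_E|\varphi'^2-\tilde\varphi^2|)\le C\{\rho+\mathbb E_z(u_Eh_E)\}\le C(\rho+\sqrt\Gamma).$$
Finally, (L1) gives $\mathbb E_z(1_E\tilde\varphi^2)\le\omega(\sigma^2+\rho)$.

In both parts, therefore, $\mathbb E_z\bar\varphi^2\le\sigma^2+C(\rho+\sqrt\Gamma)$. Subtract $(\mathbb E_z\bar\varphi)^2$ and use (A6). ∎

**Step 6: Replacing one observation.** Draw $R$ from (4) given $(\Theta,Z)$. Then $(W,Z,R)$ has the same joint law with $\Theta$ as $W_{i,j+1}$. Since $R$ takes only two values, conditional expectation is affine in $R$:
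$$\mathbb E(U\mid W,Z,R)=v+b(R-\bar\tau)/w.$$
Taylor's theorem gives
$$\mathbb E_zG\{\mathbb E(U\mid W,Z,R)\}\le G(v)+\frac{b^THb}{2w}+C\|b\|^3.\tag{A7}$$

For the actual observation, put $y=b(\bar\varphi-\mathbb E_z\bar\varphi)/w$. Convexity and Taylor's theorem give
$$\begin{aligned}G(v+\Delta)&\ge G(v+y)+\nabla G(v+y)^T(\Delta-y)\\&\ge G(v)+\nabla G(v)^T\Delta+y^TH\Delta-\tfrac12y^THy-C\|y\|^2(\|y\|+\|\Delta\|).\end{aligned}$$
Taking expectations and using the fourth moment bound,
$$\mathbb E_zG(v+\Delta)\ge G(v)+\frac{b^THb'}{w}-\frac{\operatorname{Var}_z\bar\varphi}{2w^2}\,b^THb-C\|b\|^2(\|b\|+\sqrt\Gamma).\tag{A8}$$
The matrix $H$ is positive semidefinite and bounded. By (A6) and Lemma 3, the right side of (A7) exceeds that of (A8) by at most
$$C\{\|b\|\beta+\|b\|^2(\rho+\sqrt\Gamma+\beta)\}.$$

Write $\Xi=\Gamma+\Gamma'$. Since $\Gamma$ is bounded, $\beta\le C\sqrt\Xi$. By (A6), $\|b\|\le C\min(\rho,\sqrt\Xi)$. It follows that
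$$\|b\|\Gamma^{2/3}\le C\rho^{1/3}\Xi^{1/3}\Xi^{2/3}=C\rho^{1/3}\Xi,$$
and all the other terms are at most $C\rho\,\Xi$. By (A2), we have proved
$$F(i+1,j)\ge F(i,j+1)-e(i,j),\qquad e(i,j)\ge0,\qquad\sum_{i\ge0}e(i,j)\le C\rho^{1/3}.$$

**Step 7: Summation.** By Jensen's inequality, $F$ is nondecreasing in $i$. For each $l=0,\dots,n_0-1$, therefore,
$$F(N+n_0,0)\ge F(N+l,0)\ge F(0,N)-\sum_{j=0}^{N-1}e(l+N-1-j,\,j).$$
Averaging over $l$ gives (A1). ∎

### A.2 Proofs of Propositions 1–3

**Preliminary estimates.** Choose $n_1=o(n)$ with $s\log p=o(\sqrt{n_1})$. Choose the lasso penalty $\lambda$ so that $\sqrt{\log p/n_1}=o(\lambda)$ and $s\lambda\sqrt{\log p}\to0$. Penalize all coefficients, and use zero if a minimum is not attained. We round all preliminary estimates to countable families, so that choosing $\hat A$ as a function of them raises no measurability issue.

The lasso argument is the standard one (Bühlmann and van de Geer, 2011, Chapter 6). Nemirovski's inequality, their Lemma 14.24, states that the average of $n_1$ independent copies of a vector $\zeta\in\mathbb R^q$ satisfies
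$$E\|\bar\zeta-E\zeta\|_\infty^2\le8\log(2q)\,E\|\zeta\|_\infty^2/n_1.$$
Consider the correct model. With probability tending to one, its empirical score at the truth has maximum norm at most $\lambda/2$. Its empirical Gram matrix $\tilde\Sigma$ is also within $\lambda$, entrywise, of $E(ff^T)$ or of $E(T_tgg^T)\succeq\eta E(gg^T)$.

Let $S$ be the true support. Take any perturbation $b$ of the true coefficient with $\|b\|_1\le1$ that does not increase the penalized loss. The curvature of the loss is bounded below in this range, so for a constant $c>0$,
$$c\,b^T\tilde\Sigma b\le\tfrac32\lambda\|b_S\|_1-\tfrac12\lambda\|b_{S^c}\|_1.$$
Thus $b$ lies in the compatibility cone, and $b^T\tilde\Sigma b\ge\{\eta/(C_0s)-16\lambda\}\|b_S\|_1^2$. Since $s\lambda\to0$, we obtain $\|b\|_1\le Cs\lambda$. By convexity, the lasso estimate exists and has $\ell_1$ error at most $Cs\lambda=o(1/\sqrt{\log p})$.

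For the histograms, use $\lceil\log n_1\rceil$ equal bins per continuous coordinate, and truncate $\hat\tau$ to $[-2M,2M]$. Under either model, the conditional bias of $\varphi(O;\hat\pi,\hat m)$ given $X$ is at most $Cs\lambda$. Assumption 3, Chebyshev's inequality and a union bound give $\|\hat\tau-\tau\|_\infty=o_p(1)$.

Truncate $\hat\sigma^2$ to $[\hat\tau^2+2/C_1,\,C_1^2]$. For $C_1$ large, the same argument gives $\|\hat\sigma^2-\varsigma^2\|_\infty=o_p(1)$ under (PS) and Assumption 4.

All these bounds are uniform over $\mathcal M_n$. Hence there is a deterministic $\rho_n\to0$ such that, with probability tending to one uniformly, $P\in\mathcal P$, and $P\in\mathcal P_1$ under (PS). We condition on the preliminary estimates and work on this event. Off it, the benchmark may be defined arbitrarily.

**Proof of Proposition 1.** Let the integer $r=r_n$ tend to infinity slowly, and set
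$$k=2^r,\qquad\kappa=1/r,\qquad n_0=\lceil n/r\rceil,\qquad N=n-2n_1-n_0.$$
If $r$ grows slowly enough, then $\delta\to0$ in Theorem 1. Taking $S=\{0\}$ and $S=\{1\}$ proves (iii).

For any $S$ with $|S|\le k$, apply Theorem 1(a) to the subset of $S$ on which $Q_P(A=a)>P(\hat A=a)$. This bounds the total variation distance:
$$\mathrm{TV}(\hat A,A)\le\delta+Q_P(A\notin S).\tag{A9}$$

For (i), when $2^j\le|\mathcal I|<2^{j+1}$, round the endpoints of $\mathcal I$ outward to multiples of $2^j/r$. Call the result $A$. It contains $\mathcal I$ and has length at most $(1+2/r)|\mathcal I|$. Intervals of zero or infinite length may be mapped to any fixed interval.

For each fixed $D$, the intervals within $Da_n$ of $\theta_n$ and of length at least $a_n/D$ give at most $C_Dr^2$ rounded values. This is eventually less than $k$. Tightness and (A9) yield $\mathrm{TV}(\hat A,A)\to0$. Take $\hat{\mathcal I}=\hat A$ and use a maximal coupling.

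For (ii), round each coordinate to a multiple of $a_n/r$. A ball of radius $Da_n$ meets only polynomially many cells in $r$, so the same argument applies.

For the last assertion, apply Theorem 1(a) to the outcome $(\sigma_0/\sigma_n)Y$ and the link $(\sigma_0/\sigma_n)\psi$. Use the same coefficient estimates, $\hat\tau=0$ and $\rho_n\ge2M\sigma_0/\sigma_n$. Assumption 1 and (7) hold for large $n$. Rescaling the benchmark gives (4) with $\sigma=\sigma_n$. ∎

**Proof of Proposition 2.** Round the $j$th benchmark estimator to a multiple of $w_j$. With probability at least $0.9$, it lies among the at most four grid points within $1.5w_j$ of $\theta_j$. Apply Theorem 1(a) with $k=4$, $\kappa=0.01$ and $n_0=N$. For large $n$, the resulting rule succeeds with probability at least $0.8$.

Run it on $n_b$ disjoint blocks of size $2N$ and take the median. By Hoeffding's inequality, the conditional probability that any of the $K$ medians fails is at most $Ke^{-0.18n_b}\le1/n$. ∎

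**Proof of Proposition 3.** Round as in Proposition 1 and apply Theorem 1(b). Output $\hat A$ unless it equals $*$, in which case output $\mathcal I'$. Under (PS), inequality (A9) still holds, which gives (i).

For (ii), take $S$ to be the rounded intervals in the range determined by $D$ above. Then take $S$ to be those among them that contain $\theta_n$. Letting $n\to\infty$ and then $D\to\infty$ gives the length and coverage bounds, respectively. ∎

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $V$ be uniform on $\{\pm1\}^{p-1}$. Let $Z$ be uniform and independent of everything else, and let $Y=\pm1$ with $m_0^*=0$. Under the null law, $\pi_1^*=1/2$ and $m_1^*=0$. Put
$$s'=\min\{s-1,\lfloor\sqrt n/\log p\rfloor\},\qquad c'=\frac{c}{4(1+c)},\qquad a^2=\frac{c'\log p}{n},\qquad\theta=-s'a^2.$$
For a uniformly random set $S$ of size $s'$, let $L_S=a\sum_{j\in S}V_j$, and take
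$$\pi_1^*=(1+L_S)/2,\qquad m_1^*=\theta+L_S.$$
Since $s'a\to0$ and $E(gg^T)$ is the identity matrix, all these laws belong to $\mathcal M_n$ for large $n$. Each alternative has $\tau\equiv\theta$, and $\sqrt n|\theta|$ is bounded away from zero.

The likelihood ratio for one observation is
$$\ell_S=T(1+L_S)\{1+Y(\theta+L_S)\}+(1-T)(1-L_S).$$
Note that $(1+L_S)(\theta+L_S)=(1+\theta)L_S+2a^2\sum_{i<j\in S}V_iV_j$. With $h=|S\cap S'|$, under the null,
$$E(\ell_S\ell_{S'})=1+a^2h+\tfrac12(1+\theta)^2a^2h+a^4h(h-1)\le e^{2a^2h}.$$
The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding, 1963). Thus the chi-squared divergence of the mixture from the null, for $n$ observations, is at most
$$\exp\{s'^2p^{2c'}/(p-1)\}-1\to0,$$
because $s'^2\le n\le p^{1/(1+c)}$.

Every test therefore has asymptotically equal rejection probabilities under the null and the mixture. In the benchmark, the probability of $\{\sum_iR_i<0\}$ tends to $1/2$ under the null. Under every alternative it stays above $1/2$ by a fixed amount, by the central limit theorem. ∎

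**Proof of Theorem 3.** Let $Z$ be uniform on $\{1,\dots,n^3\}$. Draw $P$ at random as follows. Choose $J$ uniformly from $\{1,\dots,n^5\}$. For each $z$, independently choose uniform signs $V(z)\in\{\pm1\}^{n^5}$ and $\omega(z)=\pm1$. With $a=\sqrt{\log n/n}$, set $X=(Z,V(Z))$, $Y=\pm1$ and
$$\pi_1^*=\tfrac12+\tfrac14\omega(Z),\qquad m_0^*=0,\qquad m_1^*=aV_J(Z).$$
These laws lie in $\mathcal P$ with $\hat\alpha_t=0$, $\hat\tau=0$ and $\rho=a\sqrt{\log p}$. Consider
$$D=\sum_{i\le N}R_iV_J(Z_i)\{1-2\omega(Z_i)\}.$$
For a benchmark sample, $D=Na\{1+o_p(1)\}$, and the $Z_i$ are distinct with probability tending to one. It suffices to show that any map has $D=O_p(\sqrt n)$ on the event that its output values $Z_i$ are distinct, because $\sqrt n=o(Na)$.

The observed values of $Z$ are distinct with probability tending to one, and we condition on this. Let $r(z)$ be the output response at $z$, or zero if there is none. Then $\|r\|^2\le N\sigma_0^2$.

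Given the data, the output and $J$, the variables $V_J(z)\{1-2\omega(z)\}$ are independent across $z$. Their mean is zero at unobserved and treated values of $z$, and is $2V_J(z)$ at control values. Let $r_0$ and $V_{0j}$ be the restrictions of $r$ and $V_j$ to the control values. Then
$$D=2r_0^TV_{0J}+O_p(\sqrt n).$$

The posterior probabilities of $J$ are $w_j=\ell_j/\sum_l\ell_l$, where $\ell_j=\prod_{T_i=1}\{1+aY_iV_j(Z_i)\}$. They do not involve the control observations. Let $E_0$ denote expectation when $a=0$. By the Cauchy–Schwarz inequality,
$$E\sum_jw_j^2=E_0\Big(n^{-5}\sum_j\ell_jw_j\Big)\le(1+a^2)^{n/2}n^{-5/2}\le n^{-2}.$$
The matrix $\Omega=\sum_jw_jV_{0j}V_{0j}^T$ has unit diagonal, and each off-diagonal entry has second moment $E\sum_jw_j^2$. Hence $E\|\Omega-I\|_F^2\le1$. Given the data and the output, $r_0^TV_{0J}$ has second moment $r_0^T\Omega r_0=O_p(n)$. This proves the claim.

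The event that the $Z_i$ are distinct and $D\ge Na/2$ thus separates the two laws on average over $P$. The supremum of their total variation distance tends to one. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80, 597–623.

Baybutt, A. and Navjeevan, M. (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

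Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40, 313–327.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* 21, 157–178.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* 32, 2412–2443.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17, 3008–3049.

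Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. arXiv:1603.08447.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 373–387.

Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. *Econom. J.* 24, 264–289.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

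Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48, 811–837.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Wu, P., Tan, Z., Hu, W. and Zhou, X.-H. (2021). Model-assisted inference for covariate-specific treatment effects with high-dimensional data. arXiv:2105.11362. Published in *Statist. Sinica* 34 (2024), 459–479.
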